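# Lower Bounds and Sharp Exponents for Path-following with Frequency-Integral Barriers on Fixed IQC Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kao introduced two barrier functions for IQC optimization problems, a frequency integral $\mathcal G$ and its logarithm, and left the complexity of the resulting algorithms open. We study this complexity for a fixed problem with bounded feasible set as the accuracy $\epsilon$ tends to zero. Constants may depend on the problem.

For every $\gamma<1/2$ we construct a three-variable problem on which both algorithms need $\Omega(\epsilon^{-\gamma})$ Newton steps, when run with exact line search, any constant update factor, and centering tolerance $\epsilon$. A variable update factor makes the first algorithm finish in $O(\epsilon^{-5/12}\log\log(1/\epsilon))$ steps on every problem. No method whose polygonal trajectory has bounded centering error with respect to $\mathcal G$ achieves a smaller exponent on all problems. We also find the sharp exponent for centering error $\epsilon^{-\beta}$, $0<\beta<1$, and show that the second barrier need not be self-concordant.

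**Keywords:** interior point method, barrier function, integral quadratic constraint, lower bound.

**AMS classification:** 90C51, 93D09

## 1 Introduction

Robustness analysis by Integral Quadratic Constraints (IQC) leads to optimization over frequency dependent matrix inequalities [11]. Such problems can be rewritten as semidefinite programs, at the price of a large auxiliary matrix variable. To avoid this variable, Kao [9] proposed a barrier $\mathcal G$, which integrates the trace of the inverse of the constraint over frequency, and a second barrier $\mathcal B=\log\mathcal G$; see also [10]. In the experiments of [9], the two resulting algorithms took about as many iterations as a semidefinite solver. Whether they run in polynomial time was left open.

For linear programs, $\mathcal G$ reduces to the classical inverse barrier. Den Hertog, Roos and Terlaky [7] bounded the iteration count of inverse barrier methods by a power of $1/\epsilon$. Such upper bounds do not tell us whether a single problem can force a power of $1/\epsilon$, or which power is correct.

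Several lower bounds are known for other barriers. Powell [13] showed that Karmarkar's algorithm can creep along a polygon approximating a circle. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained lower bounds by counting the segments of polygonal curves near the central path, and [2] extends this approach to all self-concordant barriers. We borrow both the creeping phenomenon and the segment count. Those results use linear programs of growing size. Our bounds concern one fixed problem and growing accuracy.

In this paper, we answer Kao's question in the negative and determine how far path-following with $\mathcal G$ can be improved. If the centering error may be of order $\epsilon^{-\beta}$, where $0\le\beta<1$, the worst-case exponent of $1/\epsilon$ in the number of segments is exactly

$$\gamma(\beta)=\min\Big\{\frac{5-3\beta}{12},\ \frac{1-\beta}{2}\Big\}.$$

That is, every fixed problem can be solved with $O(\epsilon^{-\gamma(\beta)})$ segments, and every smaller exponent fails on some problem. Changing only the update rule of Kao's first algorithm attains $\gamma(0)=5/12$, up to a $\log\log$ factor. With a constant update factor and the tolerance listed in [9], both algorithms have worst-case exponent at least $1/2$. These are limitations of the two barriers, and do not apply to the semidefinite formulation.

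Sections 2 and 3 describe the problem and the algorithms. Section 4 determines the number of segments, and Section 5 treats Newton steps. Section 6 gives a counterexample to the self-concordance of $\mathcal B$ asserted in [9]. The longest proof is in the Appendix.

## 2 Notations and Problems Under Consideration

We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. The notation $a\sim b$ means $a/b\to1$. Constants may depend on the problem, the starting data, and fixed parameters such as the update factor. They never depend on the accuracy, the centering tolerance, or the current iterate. The accuracy $\epsilon$ is always sufficiently small.

### IQC Optimization Problems

As in [9], the problem is

$$p^*=\inf_{\lambda\in\Omega}c'\lambda,\qquad \Omega=\{\lambda\in\mathbf R^n\mid \mathbf H(\omega,\lambda)>0\ \ \forall\omega\in[0,\infty]\},\tag{1}$$

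where $\mathbf H=\mathbf H_0+\sum_i\lambda_i\mathbf H_i$ and

$$\mathbf H_i(\omega)=\begin{bmatrix}(j\omega I_m-A)^{-1}B\\ I_r\end{bmatrix}^*\Sigma_i\begin{bmatrix}(j\omega I_m-A)^{-1}B\\ I_r\end{bmatrix}.$$

The data are real, $A$ is Hurwitz, and each $\Sigma_i$ is symmetric. We assume that $\Omega$ is nonempty and bounded. A point $\lambda\in\Omega$ is *$\epsilon$-optimal* if $c'\lambda-p^*\le\epsilon$.

With $\omega=\tan\vartheta$, the matrix $\mathbf H$ becomes a smooth $\pi$-periodic function of $\vartheta$. The barriers are

$$\mathcal G(\lambda)=\frac1\pi\int_{-\pi/2}^{\pi/2}\operatorname{tr}\mathbf H^{-1}\,d\vartheta,\qquad \mathcal B=\log\mathcal G.$$

Both have positive definite Hessians and tend to infinity at the boundary of $\Omega$ [9].

For $h\in\mathbf R^n$, put $\mathcal A=\sum_ih_i\mathbf H_i$ and $X=\mathbf H^{-1/2}\mathcal A\mathbf H^{-1/2}$. We use two local norms,

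$$\|h\|_\lambda^2=\nabla^2\mathcal G(\lambda)[h,h]=\frac2\pi\int\operatorname{tr}(\mathbf H^{-1}X^2)\,d\vartheta,\qquad |h|_\lambda=\max_\vartheta\|X\|,$$

where $\|X\|$ is the spectral norm. If $|\sigma h|_\lambda<1$, then $\lambda+\sigma h\in\Omega$ and

$$\mathcal G(\lambda+\sigma h)=\frac1\pi\int\operatorname{tr}\big(\mathbf H^{-1}(I+\sigma X)^{-1}\big)\,d\vartheta.\tag{2}$$

The Cauchy–Schwarz inequality gives $(\nabla\mathcal G[h])^2\le\frac12\mathcal G\|h\|_\lambda^2$, as in [9, Proposition 4]. Hence

$$\frac{\nabla^2\mathcal G}{2\mathcal G}\le\nabla^2\mathcal B\le\frac{\nabla^2\mathcal G}{\mathcal G}.\tag{3}$$

## 3 The Interior Path-Following Algorithms

### 3.1 The Algorithms and the Central Path

Let $\varphi_t=tc'\lambda+\mathcal G$ and $\psi_t=tc'\lambda+\mathcal B$. The Newton decrement of a function $f$ is $\rho=(\nabla f'(\nabla^2f)^{-1}\nabla f)^{1/2}$. The algorithms of [9, Section 5] have the following form.

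**Given:** $\lambda_0\in\Omega$, $t=t_0>0$, an update factor $\mu>1$, and a tolerance $\eta>0$.

**Repeat**

1. Take Newton steps on $f$ with exact line search, until a step has been taken from a point with $\rho<\eta$.
2. Replace $t$ by $\mu t$.

*Algorithm 1* uses $f=\varphi_t$, and *Algorithm 2* uses $f=\psi_t$. The listing in [9] has $\eta=\epsilon$. One execution of item 1 is a *stage*. We count Newton steps up to the first $\epsilon$-optimal iterate, so the outer stopping rule plays no role.

Let $\lambda(t)$ be the minimizer and $v(t)$ the minimum of $\varphi_t$. Both are smooth for all real $t$. Define the *centering error* and the associated neighborhood by

$$E_t(\lambda)=\varphi_t(\lambda)-v(t),\qquad \mathcal N(R)=\{\lambda\in\Omega\mid E_t(\lambda)\le R\text{ for some }t>0\}.$$

Let $S(\epsilon,R)$ be the least number of segments of a polygonal curve in $\mathcal N(R)$ that joins $\lambda(1)$ to an $\epsilon$-optimal point.

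### 3.2 Standard Facts

**(F1)** If $q\ge0$ and $|\ddot q|\le M$ on $\mathbf R$, then $\dot q^2\le2Mq$. This is Glaeser's inequality [8].

**(F2)** A semialgebraic function of one variable has convergent Puiseux expansions at $0^+$ and at $+\infty$, wherever it is defined near these points. They can be differentiated termwise [4].

The function $\mathcal G$ is semialgebraic. Indeed, it is a constant times the sum of the upper half-plane residues of a rational function of $\omega$ whose coefficients are polynomials in $\lambda$. Thus $\lambda(t)$ and $v(t)$ are semialgebraic. See [3] for the use of such arguments on semidefinite central paths.

**(F3)** Suppose that $f$ has a positive definite Hessian on $\Omega$, tends to infinity at the boundary, and satisfies $|\nabla^3f[h,h,h]|\le C(\nabla^2f[h,h])^{3/2}$. The following hold with constants depending only on $C$ [5, 12].

- A displacement of small local norm $\varrho$ stays in $\Omega$ and changes the Hessian by a factor $1+O(\varrho)$.
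- The decrement, the local distance to the minimizer, and $(f-\min f)^{1/2}$ are comparable once one of them is small.
- A stage started at $\lambda$ takes $O(1+f(\lambda)-\min f+\log\log(1/\eta))$ steps for small $\eta$.

The last bound applies to exact line search because it decreases $f$ at least as much as a damped or full Newton step.

## 4 The Complexity of Following the Central Path

### 4.1 Self-Concordant Properties

We first show that a large value of $X$ at one frequency is detected by the integral norm.

**Lemma 1.** *Fix $\lambda\in\Omega$, $h\in\mathbf R^n$ and $\vartheta_0$. Write $X(\vartheta_0)$ in an orthonormal eigenbasis of $\mathbf H(\vartheta_0)$, with eigenvalues $e_1\le\dots\le e_r$. Then*

$$|X_{il}|^2\lesssim\sqrt{e_i}\,\|h\|_\lambda^2\qquad(i\le l).$$

*Proof.* Put $\tilde{\mathbf H}=\mathbf H+e_iI$. Since $\Omega$ is bounded, $\mathbf H$ and its second derivative in $\vartheta$ are uniformly bounded. For a unit vector $z$, apply (F1) to $q=z^*\tilde{\mathbf H}z\ge e_i$. This gives $|\dot q|/q\lesssim e_i^{-1/2}$. Hence $\tilde{\mathbf H}(\vartheta)\le2\tilde{\mathbf H}(\vartheta_0)$ on an interval $J$ centered at $\vartheta_0$, with $|J|\asymp\sqrt{e_i}$ and $|J|\le1$.

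Let $f=\operatorname{tr}(\tilde{\mathbf H}^{-2}\mathcal A\tilde{\mathbf H}^{-1}\mathcal A)$. Expanding in an eigenbasis of $\mathbf H$ shows that

$$0\le f\le\operatorname{tr}(\mathbf H^{-1}X^2),\qquad f(\vartheta_0)\ge\frac{|X_{il}|^2}{8e_i}.$$

Put $\chi=|\det(jI\sin\vartheta-A\cos\vartheta)|^2\asymp1$. The entries of $\chi\tilde{\mathbf H}$ and $\chi\mathcal A$ are forms of degree $2m$ in $(\cos\vartheta,\sin\vartheta)$. By Cramer's rule, $\Pi=f\,(\det\tilde{\mathbf H})^3\chi^{3r-1}$ is a nonnegative form of degree $N=2m(3r-1)$.

Such a form is $\cos^N(\vartheta-\vartheta_0)$ times a polynomial of degree at most $N$ in $\tan(\vartheta-\vartheta_0)$. Rescaling the interval and using the equivalence of norms on these polynomials gives $\int_J\Pi\gtrsim|J|\,\Pi(\vartheta_0)$. Since $\det\tilde{\mathbf H}\le2^r\det\tilde{\mathbf H}(\vartheta_0)$ on $J$, we obtain

$$\|h\|_\lambda^2\gtrsim\int_Jf\gtrsim\sqrt{e_i}\,f(\vartheta_0)\gtrsim e_i^{-1/2}|X_{il}|^2.\qquad\square$$

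**Proposition 1.** *We have $|h|_\lambda\lesssim\|h\|_\lambda$ and $|\nabla^3\mathcal G(\lambda)[h,h,h]|\lesssim\|h\|_\lambda^3$. Thus (F3) applies to $\varphi_t$, uniformly in $t$.*

*Proof.* The eigenvalues in Lemma 1 are bounded, which gives the first claim. By (2), $|\nabla^3\mathcal G[h,h,h]|\le3|h|_\lambda\|h\|_\lambda^2$. $\square$

This is consistent with the calculation in [9, Example 1], which shows the failure of the inequality between the gradient and the Hessian.

### 4.2 The Upper Bound

The tangent to the central path obeys a better bound in $|\cdot|_\lambda$ than in $\|\cdot\|_\lambda$. This is the source of the exponent $5/12$.

**Lemma 2.** *Let $t\ge1$ and $h=t\dot\lambda(t)$. Then*

$$0\le v(t)-tp^*\lesssim t^{1/2},\qquad \|h\|_{\lambda(t)}^2\lesssim t^{1/2},\qquad |h|_{\lambda(t)}\lesssim t^{1/6}.$$

*Proof.* Let $\lambda^*$ be optimal in the closure of $\Omega$. At the point $(1-t^{-1/2})\lambda^*+t^{-1/2}\lambda(0)$ we have $\mathbf H\ge t^{-1/2}\mathbf H(\cdot,\lambda(0))$. Evaluating $\varphi_t$ there gives the first bound. By (F2),

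$$t^i|v^{(i)}(t)|\lesssim t^{1/2}\qquad(i=2,4).\tag{4}$$

Since $\dot v=c'\lambda(t)$ and $h=-t(\nabla^2\mathcal G)^{-1}c$, we have $\|h\|_{\lambda(t)}^2=-t^2\ddot v(t)$. This gives the second bound.

The curve $\lambda(t)$ is bounded. By (F2), its second derivative with respect to $\log t$ is bounded for all $t>0$. Apply (F1) to $z^*\mathbf H(\vartheta,\lambda(t))z$ as a function of $\log t$. For unit vectors $z$ we get

$$|z^*\mathcal Az|\lesssim(z^*\mathbf Hz)^{1/2}.$$

Restricting to the span of eigenvectors $i\le l$ gives $|\mathcal A_{il}|\lesssim\sqrt{e_l}$, that is, $|X_{il}|\lesssim e_i^{-1/2}$. Multiplying by the inequality of Lemma 1 yields $|X_{il}|^3\lesssim\|h\|_{\lambda(t)}^2\lesssim t^{1/2}$. $\square$

The next lemma estimates the error of a tangent predictor, in the spirit of Sonnevend, Stoer and Zhao [14].

**Lemma 3.** *Let $t\ge1$ and $h=t\dot\lambda(t)$. For a sufficiently large constant $C$,*

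$$E_{(1+\sigma)t}(\lambda(t))\lesssim\sigma^2t^{1/2}\qquad(0\le\sigma\le1),\tag{5}$$

$$E_{(1+\sigma)t}(\lambda(t)+\sigma h)\lesssim\sigma^4t^{5/6}\qquad(0\le\sigma\le t^{-1/6}/C).\tag{6}$$

*Proof.* The left side of (5) is $v(t)+\sigma t\dot v(t)-v((1+\sigma)t)$, so (4) applies.

For fixed $t$, the point $\lambda(t)+\sigma h$ differs from the minimizer $\lambda((1+\sigma)t)$ by $O(\sigma^2)$. The left side of (6) therefore vanishes to fourth order at $\sigma=0$. In other words, $\varphi_{(1+\sigma)t}(\lambda(t)+\sigma h)$ and $v((1+\sigma)t)$ have the same cubic Taylor polynomial in $\sigma$.

The remainder of the second function is $O(\sigma^4t^{1/2})$ by (4). Choose $C$ so that $\sigma|h|_{\lambda(t)}\le1/2$. By (2), the remainder of the first function is

$$\frac{\sigma^4}\pi\int\operatorname{tr}\big(\mathbf H^{-1}X^4(I+\sigma X)^{-1}\big)d\vartheta\le\sigma^4|h|_{\lambda(t)}^2\|h\|_{\lambda(t)}^2\lesssim\sigma^4t^{5/6}.\qquad\square$$

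**Theorem 1.** *For every fixed problem (1), every $K>0$ and every $\beta\in[0,1)$,*

$$S(\epsilon,K\epsilon^{-\beta})\lesssim\epsilon^{-\gamma(\beta)}.$$

*Proof.* By Lemma 2, $\lambda(t)$ is $\epsilon$-optimal for all $t\ge t_*$, where $t_*\asymp\epsilon^{-2}$. Increase $t$ by factors $1+\sigma$, with $\sigma=t^{-\gamma(\beta)/2}/C_1$ and $C_1$ a large constant. It takes $O(t_*^{\gamma(\beta)/2})$ updates to reach $t_*$.

If $\beta\ge1/3$, join consecutive centers by a segment. By (5) and convexity, $E_{(1+\sigma)t}\lesssim t^{\beta/2}/C_1^2$ on it.

If $\beta<1/3$, go from $\lambda(t)$ to $\lambda(t)+\sigma h$, and then to $\lambda((1+\sigma)t)$. Since $\gamma(\beta)>1/3$, we may apply (6) at every point of the first segment, and then use convexity on the second. The errors are $O(t^{\beta/2}/C_1^4)$.

In both cases a large $C_1$ keeps the curve in $\mathcal N(K\epsilon^{-\beta})$. $\square$

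### 4.3 The Lower Bound

Fix an integer $k\ge8$ and put $\nu=1/(4k)$. Problem $\mathcal P_k$ has variables $\lambda=(s,x,y)$, objective $s$, and constraint matrix

$$\mathbf H=\operatorname{diag}\left(s,\ 1-s,\ \frac1{1+\omega^2}\begin{bmatrix}\omega^2+y&2jx\omega\\-2jx\omega&\omega^2+y\end{bmatrix},\ \frac{s+(1-y)\omega^{4k}}{(1+\omega^2)^{2k}},\ \frac{s+(1+x)\omega^{2k}}{(1+\omega^2)^k}\right).$$

Partial fractions write each $\mathbf H_i$ as a constant plus $W_i(j\omega)+W_i(j\omega)^*$, where $W_i$ has poles only at $-1$. This gives the form required in (1), with rational data and $3k+2$ states.

Put $d=y-x^2$. The $2\times2$ block has eigenvalues $((\omega\pm x)^2+d)/(1+\omega^2)$. Therefore

$$\Omega=\{0<s<1,\ x^2<y<1\},\qquad p^*=0.$$

Write $u=\sqrt d$. With $\nu_i=(2i+1)/(2l)$, we have

$$g_l(s,z):=\frac1\pi\int_{-\infty}^\infty\frac{(1+\omega^2)^{l-1}}{s+z\omega^{2l}}\,d\omega=\sum_{i=0}^{l-1}\binom{l-1}{i}\frac{s^{\nu_i-1}z^{-\nu_i}}{l\sin\pi\nu_i}.$$

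It follows that

$$\mathcal G=\frac1s+\frac1{1-s}+\frac2u+U(s,y)+V(s,x),\qquad U=g_{2k}(s,1-y),\quad V=g_k(s,1+x).\tag{7}$$

Each of the five terms is convex. Subscripts on $\mathcal G$, $U$ and $V$ denote partial derivatives. As $s\to0$,

$$P(s):=U_y(s,0)\sim b_1s^{\nu-1},\qquad Q(s):=-V_x(s,0)\sim b_2s^{2\nu-1}$$

for some $b_1,b_2>0$. The term $U$ presses the central path against the parabola $y=x^2$, while $V$ pushes it sideways. Their ratio changes with $s$, so the path slides along the parabola.

Let $D(\lambda,\tilde\lambda)=\mathcal G(\lambda)-\mathcal G(\tilde\lambda)-\nabla\mathcal G(\tilde\lambda)[\lambda-\tilde\lambda]$ be the Bregman distance [6]. Let $\bar\lambda(s)=(s,\bar x,\bar y)$ minimize $\mathcal G$ for fixed $s$, and let $\bar u$ be its value of $u$.

**Lemma 4.** *For $\lambda,\tilde\lambda\in\Omega$,*

$$(u-\tilde u)^2+(x-\tilde x)^2\le\tilde u^3D(\lambda,\tilde\lambda).\tag{8}$$

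*Moreover, as $s\to0$,*

$$\bar u\sim P^{-1/3},\qquad \bar x\sim\frac Q{2P}\asymp s^\nu,\qquad \frac{d\bar x}{ds}\asymp s^{\nu-1},\qquad \Big|\frac{d^2(\bar u^2)}{ds^2}\Big|\lesssim\frac{\bar u^2}{s^2}.$$

*Proof.* The term $2/u$ contributes $\tilde u^{-3}\big[(1+2\tilde u/u)(u-\tilde u)^2+(x-\tilde x)^2\big]$ to $D$. The other contributions are nonnegative, which proves (8).

Stationarity gives $\bar u^{-3}=U_y$ and $\bar x=-V_x/(2U_y)>0$. Since $U_y$ increases with $y$ and $-V_x$ decreases with $x$, we get $\bar u\le P^{-1/3}$ and $\bar x\le Q/(2P)$. Thus $\bar x,\bar y\to0$, and both bounds are asymptotic equalities. The derivative estimates follow from (F2). $\square$

**Theorem 2.** *For problem $\mathcal P_k$, every $K>0$ and every $\beta\in[0,1)$,*

$$S(\epsilon,K\epsilon^{-\beta})\gtrsim\epsilon^{-\gamma(\beta)+1/k}.$$

*The same bound holds for curves starting at any other fixed point.*

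*Proof.* The curve must cross the slab $\epsilon\le s\le2\epsilon$. Let $\lambda\in\mathcal N(K\epsilon^{-\beta})$ lie in this slab. Since $\lambda$ and $\bar\lambda(s)$ have the same objective value,

$$D(\lambda,\bar\lambda(s))=\mathcal G(\lambda)-\mathcal G(\bar\lambda(s))\le K\epsilon^{-\beta}.$$

Put $u_*=\epsilon^{(1-\nu)/3}$, $w=\epsilon^{(1-\beta-\nu)/2}$ and $\ell^2=w^2+wu_*$. Lemma 4 gives

$$|x-\bar x(s)|\lesssim w,\qquad |d-\bar u(s)^2|\lesssim\ell^2.$$

Comparing exponents shows that $\ell\lesssim\epsilon^{\gamma(\beta)-\nu/2}$.

Consider the part of one segment that lies in the slab. Suppose that $s$ varies by $\sigma\epsilon$ and $x$ by $\delta$ along it. At its midpoint, $d=y-x^2$ exceeds the mean of its endpoint values by exactly $\delta^2/4$. The corresponding difference for $\bar u(s)^2$ is $O(u_*^2\sigma^2)$. Hence $\delta\lesssim\ell+u_*\sigma$, and

$$\sigma\epsilon^\nu\lesssim\delta+w\lesssim\ell+u_*\sigma.$$

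Since $u_*=o(\epsilon^\nu)$, we obtain $\sigma\lesssim\epsilon^{\gamma(\beta)-3\nu/2}$. The values of $\sigma$ sum to at least $1$, and $3\nu/2<1/k$. $\square$

As $k$ is arbitrary, the exponent in Theorem 1 is sharp for every $\beta$.

## 5 Newton Steps of the Path-following Algorithms

### 5.1 A Variable Update Factor

**Theorem 3.** *Fix a problem (1), $\lambda_0$ and $t_0$. Run Algorithm 1 with $\eta=\epsilon$ and with the update $t:=(1+t^{-5/24})t$. It reaches an $\epsilon$-optimal point in*

$$O\big(\epsilon^{-5/12}\log\log(1/\epsilon)\big)$$

*Newton steps. Until then, the polygon through its iterates lies in $\mathcal N(R)$ for some $R$ independent of $\epsilon$.*

*Proof.* A stage returns a point with $E_t\lesssim\epsilon^2$. By Lemma 2, we need only consider $t\lesssim\epsilon^{-2}$, so there are $O(\epsilon^{-5/12})$ stages. Stages with bounded $t$ start with bounded centering error and are covered by (F3).

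Let $t$ be large and let $\lambda$ be the point returned for $t$. Put $\sigma=t^{-5/24}$ and $h=t\dot\lambda(t)$. All norms are taken at $\lambda(t)$. The next Newton direction is

$$g=-\nabla^2\mathcal G(\lambda)^{-1}\big(\nabla\varphi_t(\lambda)+\sigma tc\big).$$

By (F3) and Lemma 2,

$$\|\lambda-\lambda(t)\|\lesssim\epsilon\lesssim t^{-1/2},\qquad \|g-\sigma h\|\lesssim\epsilon(1+\sigma\|h\|)\lesssim t^{-11/24}.$$

Put $\xi=t^{-1/12}$. For each $a\in[0,1]$ we can therefore write

$$\lambda+(1-\xi)ag=(1-\xi)(\lambda(t)+a\sigma h)+\xi\hat\lambda,\qquad \|\hat\lambda-\lambda(t)\|\lesssim t^{-3/8}.$$

Let $t_a=(1+a\sigma)t$. By (6), $E_{t_a}(\lambda(t)+a\sigma h)\lesssim1$. The gradient of $\varphi_{t_a}$ at $\lambda(t)$ has dual norm $a\sigma\|h\|\lesssim t^{1/24}$. Together with (5) and (F3), this gives $E_{t_a}(\hat\lambda)\lesssim t^{1/12}$. Convexity now yields

$$E_{t_a}\big(\lambda+(1-\xi)ag\big)\lesssim1\qquad(0\le a\le1).$$

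If the line search goes beyond step length $1-\xi$, then $E_{(1+\sigma)t}$ decreases along the remaining part. In either case the first segment lies in $\mathcal N(R)$ and ends with $E_{(1+\sigma)t}\lesssim1$. The rest of the stage stays in this sublevel set and takes $O(\log\log(1/\epsilon))$ steps by (F3). $\square$

By Theorem 2 with $\beta=0$, no method whose polygon stays in a fixed $\mathcal N(R)$ has a smaller exponent on all problems, however it chooses its directions.

### 5.2 A Constant Update Factor

A constant update factor permits much larger centering errors, so Theorem 2 does not settle this case. The next theorem analyzes the Newton iterates themselves.

**Theorem 4.** *Fix $k\ge8$, $\mu>1$, $t_0>0$ and a feasible point $\lambda_0$ of $\mathcal P_k$. For all sufficiently small $\epsilon$ and $\eta$, the number $N$ of Newton steps needed to reach an $\epsilon$-optimal point satisfies*

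$$N\gtrsim\epsilon^{-1/2+1/k}\ \text{ for Algorithm 1},\qquad N\gtrsim\max(\epsilon,\eta^2)^{-1/2+1/k}\ \text{ for Algorithm 2}.$$

*Proof.* The proof is given in the Appendix. $\square$

With $\eta=\epsilon$, neither algorithm is polynomial in $\log(1/\epsilon)$, even on one fixed problem. For $k\ge13$, the update of Theorem 3 is faster on $\mathcal P_k$ than every constant update factor, by a power of $1/\epsilon$.

For comparison, Lemma 2 shows that a stage of Algorithm 1 with large $t$ starts with $E_t\lesssim t^{1/2}$. By (F3), the total for $\eta=\epsilon$ is $O(1/\epsilon)$. Its worst-case exponent for constant $\mu$ thus lies between $1/2$ and $1$. We do not determine it.

## 6 An Example Concerning the Second Barrier

Theorem 2 of [9] asserts that $\mathcal B$ is self-concordant with a data-dependent constant. In general no such constant exists.

**Example 1.** Let

$$\mathbf H=\operatorname{diag}\Big(s,\ 1-s,\ \frac{y+(1-y)\omega^2}{1+\omega^2}\Big).$$

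Then $\Omega=(0,1)^2$ and $\mathcal G=s^{-1}+(1-s)^{-1}+g(y)$, where $g(y)=(y(1-y))^{-1/2}$. At $y=1/4$ we have $g^{(2)}>0$ and $g^{(3)}<0$. For $h=(0,1)$ and $s\to0$,

$$\frac{|\nabla^3\mathcal B[h,h,h]|}{(\nabla^2\mathcal B[h,h])^{3/2}}\sim\frac{s|g^{(3)}|}{(sg^{(2)})^{3/2}}\to\infty.$$

The argument in [9] bounds this ratio on each line separately. It does not give a bound that is uniform over all lines.

The example also shows that enlarging $\eta$ is not a safe way around Theorem 4. Take the objective $s-y$ and the point $(s,y)=(t^{-1},t^{-4/3})$. There $\mathcal G=t+O(t^{2/3})$ and $\mathcal G\nabla\psi_t=(O(t^{5/3}),O(t^2))$. The Hessian of $\mathcal G$ is diagonal, with entries of orders $t^3$ and $t^{10/3}$.

By (3), the decrement of $\psi_t$ is $O(t^{-1/6})$, although the objective error tends to $1$. Thus, for $t\asymp1/\epsilon$ and a large constant $C$, a tolerance $\eta\ge C\epsilon^{1/6}$ accepts points that are far from optimal.

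## 7 Summary

For fixed IQC problems with bounded feasible set, we determined the worst-case exponent $\gamma(\beta)$ for following the central path of $\mathcal G$ with centering error $O(\epsilon^{-\beta})$. For bounded centering error the exponent is $5/12$, and Kao's first algorithm attains it after a change of update rule. With a constant update factor and tolerance $\epsilon$, both original algorithms have worst-case exponent at least $1/2$. Their exact exponent remains open.

## Appendix: Proof of Theorem 4

We show that a single stage is long. Within it the iterates must travel along the parabola, and the line search keeps them so close to it that their steps are short.

We treat both algorithms together. For a stage with parameter $t$, define a scale $\tau$, put $z=s/\tau$, and use the following notation.

| | $\tau$ | $\bar\mu$ | $\Psi$ | $\Psi_0(z)$ |
|---|---|---|---|---|
| Algorithm 1 | $t^{-1/2}$ | $\sqrt\mu$ | $z+\tau\mathcal G$ | $z+1/z$ |
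| Algorithm 2 | $t^{-1}$ | $\mu$ | $z+\log(\tau\mathcal G)$ | $z-\log z$ |

The stage minimizes $\Psi$, and each update divides $\tau$ by $\bar\mu$. Since $\mathcal G\ge1/s$, we have $\Psi\ge\Psi_0(z)$. The function $\Psi_0$ has its unique minimum at $z=1$.

All limits below are as $\tau\to0$. Write

$$P=P(\tau),\qquad Q=Q(\tau),\qquad x_\tau=\frac{Q}{2P}\asymp\tau^\nu.$$

Call a stage *accurate* if $\eta\le1/C_0$ for Algorithm 1, or $\eta^2\le\tau/C_0$ for Algorithm 2, where $C_0$ is a large constant. All stages before an accurate stage are accurate.

**Lemma 5.** *There is a constant $K$ such that all iterates of an accurate stage satisfy $\Psi\le K$, and hence $z\asymp1$. The returned point satisfies $u\sim P^{-1/3}$ and $x\sim x_\tau$. The sum of $D(\lambda,\lambda_+)$ over consecutive iterates of the stage is $O(1/\tau)$.*

*Proof.* Evaluation at $(\min(\tau,\frac12),0,\frac12)$ shows that $\min\Psi$ is bounded and tends to $\Psi_0(1)$. Any constant upper bound on $\Psi$ implies $z\asymp1$ and $\tau\mathcal G\asymp1$. We can therefore choose $K$ so that a point with $\Psi\le\min\Psi+\tau$ in one stage has $\Psi\le K$ in the next. Enlarge $K$ to cover $\lambda_0$.

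Suppose a stage starts with $\Psi\le K$ and passes the test $\rho<\eta$ at $\lambda$. The decrement of $f=\Psi/\tau$ at this point is $\rho$ for Algorithm 1 and $\rho/\sqrt\tau$ for Algorithm 2. By (2), (3) and Proposition 1, $\nabla^2f\asymp\nabla^2\mathcal G(\lambda)$ on a $\|\cdot\|_\lambda$-ball of small constant radius. For large $C_0$, this strong convexity places the minimizer in the ball and gives $f(\lambda)\le\min f+1$. The final line search preserves this inequality. Induction over the stages proves the first claim.

On the convex set $\{\Psi\le K\}$ we have $\nabla^2\Psi\asymp\tau\nabla^2\mathcal G$. Hence, for points in this set,

$$\nabla\Psi(\tilde\lambda)[\lambda-\tilde\lambda]=0\quad\Longrightarrow\quad \tau D(\lambda,\tilde\lambda)\lesssim\Psi(\lambda)-\Psi(\tilde\lambda).$$

Exact line search lets us apply this to consecutive iterates, and summation gives the last claim.

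The minimizer of $\Psi$ is $\bar\lambda(s^*)$ with $s^*\sim\tau$. The returned point has $D(\lambda,\bar\lambda(s^*))\lesssim1$, so Lemma 4 gives the remaining claim. $\square$

Fix an accurate stage with small $\tau$, and write $\bar\mu^\nu=1+3\zeta$. By Lemma 5, the stage starts with $u\asymp P^{-1/3}$ and $x\sim(1+3\zeta)x_\tau$. It cannot end without leaving the region

$$\mathcal R=\{\Psi\le K,\quad (1+\zeta)x_\tau\le x\le(1+5\zeta)x_\tau,\quad \tau^{3/4}\le u\le\tau^{1/5}\}.$$

On $\mathcal R$ we have $x,y\to0$, $s\mathcal G\to1$ and $\Psi=\Psi_0(z)+o(1)$, uniformly.

For the Newton direction $h=(h_s,h_x,h_y)$, put $w=h_s/s$ and $b=(h_y-2xh_x)/u^2$. A step of length $\alpha$ moves $x$ by $\delta=\alpha|h_x|$. By the definition of $u$ and by (8),

$$u_+^2=u^2(1+\alpha b)-\delta^2,\qquad (u-u_+)^2+\delta^2\le D(\lambda,\lambda_+)\,u_+^3.\tag{9}$$

**Lemma 6.** *The following hold uniformly on $\mathcal R$.*

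*(a) We have $h_x,h_y=O(1)$, $|h_x|\lesssim Qu^3$ and $b=\frac23\kappa+O(Pu^3)$, where*

- *$\kappa=1$ and $w=(1-z^2)/2+o(1)$ for Algorithm 1;*
- *$\kappa=2-z+o(1)$ and $w=1-z+o(1)$ for Algorithm 2.*

*(b) There are constants $\xi>0$ and $C_1\ge1$ with the following property. If $\Psi\le\Psi_0(1)+\xi$, then $h_x<0$, and $L=bu^2/|h_x|$ satisfies $L\le C_1/(Qu)$. If also $Qu^2\le1$, then $L\ge1/(C_1Qu)$.*

*Proof.* Both Newton systems have the form $\nabla^2\mathcal G\,h=-Tc-\kappa\nabla\mathcal G$. For Algorithm 1, $T=t$ and $\kappa=1$. For Algorithm 2, $T=t\mathcal G$ and $\kappa=1-\nabla\mathcal G[h]/\mathcal G$. Define

$$\hat P=\kappa U_y+sU_{sy}w+U_{yy}h_y,\qquad \hat Q=-\kappa V_x-sV_{sx}w.$$

The $y$-equation, and the $x$-equation plus $2x$ times the $y$-equation, read

$$\tfrac32b=\kappa-u^3\hat P,\qquad (2u^{-3}+V_{xx})h_x=\hat Q-2x\hat P.\tag{10}$$

By (7), the quantities $U_y$, $sU_{sy}$, $U_{yy}$ are $O(P)$, the quantities $V_x$, $sV_{sx}$ are $O(Q)$, and $V_{xx}\asymp Q$.

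Let $Z=|\kappa|+|w|+|h_x|+|h_y|$. The first equation in (10) gives $|b|\lesssim(1+Pu^3)Z$. The bounds on $u$ in $\mathcal R$ then give $u^2b=o(Z)$ and $\tau b/u=o(Z)$. Thus $h_y=u^2b+2xh_x=o(Z)$. Since $xP\asymp Q$, the second equation gives $|h_x|\lesssim|\kappa|+|w|+|h_y|$. Hence $Z\lesssim|\kappa|+|w|$.

The $s$-equation, multiplied by $s^2$, is

$$2w=\kappa-Ts^2+o(Z).$$

For Algorithm 1, $Ts^2=z^2$. For Algorithm 2, $Ts^2=z+o(1)$, and the identity $\nabla\mathcal G[h]=s\mathcal G_sw+U_yh_y+V_xh_x-b/u$ gives $\kappa=1+w+o(Z)$. In both cases $Z=O(1)$, and (a) follows.

Using (7) again, we find

$$\hat P/P=z^{\nu-1}\big(\kappa-(1-\nu)w\big)+o(1),\qquad \hat Q/Q=z^{2\nu-1}\big(\kappa-(1-2\nu)w\big)+o(1).$$

A small $\xi$ makes $z$, $\kappa$, $\hat P/P$ and $\hat Q/Q$ as close to $1$ as we wish. Since $x\ge(1+\zeta)x_\tau$, we then have $2x\hat P-\hat Q\asymp Q$, so $h_x<0$.

The upper bound on $L$ is trivial if $b\le0$. If $b>0$, then (10) gives $b\le1$ and $Pu^3\le2$. Hence $V_{xx}=o(u^{-3})$ and $|h_x|\asymp Qu^3$, which proves the upper bound. If $Qu^2\le1$, then $Pu^3=o(1)$ and $b\ge1/2$, which proves the lower bound. $\square$

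Call an iterate *early* if $\Psi>\Psi_0(1)+\xi$, and *late* otherwise. Every successor of a late iterate within the stage is late.

**Lemma 7.** *The stage has a first late iterate. This iterate and its predecessors in the stage satisfy*

$$x\sim(1+3\zeta)x_\tau,\qquad (\tau/Q)^{1/3}\lesssim u\lesssim P^{-1/3}.$$

*Proof.* These bounds hold at the start of the stage and imply membership in $\mathcal R$. Consider an early iterate satisfying them. Then $|z-1|\gtrsim1$, so $|w|\asymp1$. Since $z_+=z(1+\alpha w)\asymp1$, we have $\alpha\lesssim1$. Also $b=O(1)$, so (9) gives $u_+,\delta\lesssim u$.

Suppose first that $Qu^2\le c_1$, where $c_1>0$ is a small constant. Then $b=\frac23\kappa+o(1)$. Let $\alpha_1=(1/z-1)/w$ be the step length that brings $z$ to $1$. It is positive and bounded. For Algorithm 1, $b>0$. For Algorithm 2, $1+\alpha_1b=\frac13+\frac4{3z}+o(1)$. In both cases $1+\alpha_1b\ge\frac13$.

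Moreover, $\alpha_1^2h_x^2/u^2\lesssim c_1^2$. For small $c_1$, the point at step length $\alpha_1$ therefore has $d\ge u^2/4$ and $\Psi=\Psi_0(1)+o(1)$. Exact line search does at least as well, so $\lambda_+$ is late and $z_+\to1$. Thus $\alpha=\alpha_1+o(1)$ and $u_+\ge u/3$.

Suppose next that $Qu^2>c_1$. By (9) and Lemma 5, either $u_+\ge u/2$ or $u_+^3\gtrsim\tau u^2$. In both cases $u_+\gtrsim(\tau/Q)^{1/3}$, with a constant independent of earlier steps.

If $\lambda_+$ is still early, then $|z_+-1|\gtrsim1$. The line search condition is

$$(T+\mathcal G_s)h_s+U_yh_y+V_xh_x=u_+^{-3}(bu^2-2\alpha h_x^2),$$

with $T$ and the derivatives evaluated at $\lambda_+$. The first term has modulus of order $1/\tau$, and the next two are $o(1/\tau)$. The last bracket is $O(u^2+Qu^4)$. Hence

$$(u_+/u)^3\lesssim\tau/u+\tau Qu=o(1).$$

Thus $u$ at least halves between early iterates, while staying above a fixed multiple of $(\tau/Q)^{1/3}$. The early phase is therefore finite. Its total movement in $x$ is $O(P^{-1/3})=o(x_\tau)$, which closes the induction. $\square$

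For a step from a late iterate in $\mathcal R$, rescale by setting

$$a=u\sqrt Q,\qquad \ell=\delta\sqrt Q,\qquad \Lambda=L\sqrt Q,\qquad \hat D=D(\lambda,\lambda_+)/\sqrt Q.$$

Then (9) becomes

$$a_+^2=a^2+\ell(\Lambda-\ell),\qquad (a-a_+)^2+\ell^2\le\hat Da_+^3.\tag{11}$$

By Lemma 6, $\Lambda\le C_1/a$, and $\Lambda\ge1/(C_1a)$ when $a\le1$.

**Lemma 8.** *Let $\Phi(a)=2a^2+2C_1^2/a^2$. Every such step satisfies*

$$\ell^2+\Phi(a_+)-\Phi(a)\lesssim1+\hat D^{2/3}.$$

*Proof.* We first show that

$$a_+^{-2}-a^{-2}\lesssim1+\hat D^{2/3}.\tag{12}$$

This is immediate unless $a_+<\min(a,\frac12)$. In that case, if $a>1$, then $(a-a_+)^2\ge\frac14$. If $a\le1$, the first relation in (11) forces $\ell>\Lambda\ge1/C_1$. Either way, the second relation gives $\hat Da_+^3\gtrsim1$, and (12) follows.

Next, (11) gives

$$\ell^2+2(a_+^2-a^2)=2\ell\Lambda-\ell^2\le C_1^2/a^2.\tag{13}$$

If $a\ge\frac14$, the lemma follows from (12) and (13). If $a_+\ge2a$, the decrease of $2C_1^2/a^2$ exceeds the right side of (13).

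In the remaining case, $a<\frac14$ and $a_+<2a$. Then (11) gives $\ell\lesssim1/a$ and $\ell^2\le8\hat Da^3$. Hence $\ell^5\lesssim\hat D$. Since $a_+<\frac12$, (12) completes the proof. $\square$

### Proof of Theorem 4

Number the late iterates from $0$. By Lemma 5, $\sum\hat D_i\le W$ for some

$$W\asymp\tau^{-1}Q^{-1/2}\asymp\tau^{-1/2-\nu}.$$

Lemma 7 gives $W^{-1/3}\lesssim a_0\lesssim W^{1/3}$, so $\Phi(a_0)\lesssim W^{2/3}$.

Suppose that iterates $0,\dots,N-1$ lie in $\mathcal R$, where $1\le N\le W$. Summing Lemma 8 and applying Hölder's inequality gives

$$\sum_{i<N}\ell_i^2+\Phi(a_N)\lesssim N^{1/3}W^{2/3}.\tag{14}$$

In particular $\Phi(a_N)\lesssim W$, and therefore

$$\tau^{3/4-\nu/2}\lesssim u_N\lesssim\tau^{1/4-3\nu/2}.$$

Since $\nu\le1/32$, these values lie within the bounds on $u$ that define $\mathcal R$.

Consequently, either the stage takes more than $W$ steps, or it first leaves $\mathcal R$ at some step $N\le W$ with $x_N<(1+\zeta)x_\tau$. In the second case,

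$$\sum_{i<N}\ell_i\ge\zeta x_\tau\sqrt Q\asymp\tau^{2\nu-1/2}.$$

The Cauchy–Schwarz inequality and (14) then give $\tau^{4\nu-1}\lesssim N^{4/3}W^{2/3}$. In both cases the number of steps in the stage is

$$\gtrsim\tau^{-1/2+7\nu/2}\ge\tau^{-1/2+1/k}.$$

Finally, choose the last stage with $\tau\ge C\epsilon$ for Algorithm 1, or with $\tau\ge C\max(\epsilon,\eta^2)$ for Algorithm 2, where $C$ is large. This stage is accurate, and its scale is within a factor $\bar\mu$ of the threshold. By Lemma 5, every iterate up to its end has $s>\epsilon$. None of these iterates is $\epsilon$-optimal, which proves the theorem. $\square$
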